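\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\ppos}{p_{\mathrm{pos}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
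\DeclareMathOperator{\Hid}{Hid}
\DeclareMathOperator{\Tr}{Tr}

\title{A Structure Theorem for the Inductive Bias of\\ Deep Networks in Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of inductive biases in contrastive learning rests on a hypothesis: of the many eigenfunctions of the positive-pair graph, the model can implement only a few. We determine when this holds for deep GELU networks, for eigenvalue zero. For every bounded data distribution with a density on $\R^d$ and every smooth augmentation, the invariant networks of all widths and depths are exactly the networks built on top of $r\le d$ invariant features. At the smallest depth that admits a nonconstant invariant, the invariants therefore form a space of dimension at most $d+1$, however wide the model is, and contrastive learning recovers this space. One more layer destroys the guarantee for the output, but every invariant network of rank $r$ still represents the space linearly in its hidden units. When the augmentations explore the level sets of a network, we extend linear recovery to architectures with attention and layer normalization, prove a spectral gap within the model class, and show that $P+1$ positive pairs suffice for a model with $P$ parameters. The main step is a rank factorization theorem for neural networks.
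\end{abstract}

\section{Introduction}

Contrastive learning trains a network to give two augmentations of an input the same representation, after which a linear head solves downstream tasks \citep{chen2020}. \citet{haochen2021} showed that, for an unrestricted model, the learned features are eigenfunctions of the positive-pair graph. This explanation is incomplete when augmentations of different inputs rarely overlap. The graph then has a vast number of components, and many minimizers of the loss are useless \citep{saunshi2022}.

\citet{haochen2023} proposed that the architecture makes the choice. They assume that the eigenfunctions \emph{implementable} by the model class lie in a low-dimensional space, and they prove that contrastive learning finds this space. They check the assumption on particular distributions for linear maps, for a single ReLU or convolutional layer, and for Lipschitz maps on well-separated sets. For deep networks their evidence is experimental.

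There is a good reason to doubt the assumption for deep networks. If a feature $u$ is invariant to augmentation, then so is every function of $u$. A linear model cannot compute $u^2$ or $\sin u$, but a wide network approximates both. It seems that any bound on the number of implementable eigenfunctions must grow with the width, and that the model has no reason to represent $u$ linearly.

We show that, for networks with the GELU activation, exact invariance is governed by depth, and width does not matter. For any data distribution with a density and any smooth augmentation, there are at most $d$ invariant networks $u_1,\dots,u_r$, which we call \emph{generators}, such that every invariant network is a network applied to $(u_1,\dots,u_r)$. Moreover, each nonlinearity applied to the generators costs a layer, and no amount of width can replace that layer (Theorem~\ref{thm:main}). The statement covers all weights and needs no generative model of the data. The support may have any number of components, and the augmentations may be arbitrarily small.

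This gives a sharp picture of contrastive learning (Theorem~\ref{thm:cl}). Below a critical depth, only constant eigenfunctions are implementable. At the critical depth, the assumption of \citet{haochen2023} holds automatically, and every minimizer of the right output dimension recovers the same linear space. Above it, the output can be useless for linear probing, although the hidden units remain useful if the output has full rank.

We then consider augmentations that explore the level sets of a content map. Here we allow attention, layer normalization and gating. We prove that the invariant features of the critical depth are affine in the content, and that approximately invariant features are approximately affine (Theorem~\ref{thm:gap}). This yields guarantees with corrupted pairs, with surplus output dimensions and with finitely many samples. Section~\ref{sec:examples} verifies our conditions for almost every deep fully connected content map, and gives an example with dimension-free constants.

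\section{Related works}

\citet{saunshi2022} analyze linear model classes, and \citet{cabannes2023} analyze kernel classes. For nonlinear classes, \citet{haochen2023} and \citet{parulekar2023} assume that the model cannot split a cluster without separating positive pairs. To our knowledge, no earlier work determines the implementable eigenfunctions of a deep nonlinear architecture.

Work on identifiability usually takes the encoder to be unrestricted. Linear recovery then follows when the latent conditional distribution matches the loss \citep{zimmermann2021,rusak2025}. Without such a match, \citet{kugelgen2021} recover the content up to an unknown nonlinear bijection. \citet{zaliaduonis2026} show that the loss does not single out a linear solution when augmentations fix some latent variables, and they observe in experiments that a suitable architecture does. We prove a statement of this kind. For autoencoders, \citet{ahuja2023} obtain affine recovery by restricting the decoder to be polynomial.

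Another line of work asks whether the function computed by a network determines its units \citep{fefferman1994,vlacic2021,kohn2026}, with applications to equivariance \citep{shahverdi2026} and to alignment between networks \citep{yamins2026}. Positive pairs reveal only level sets, so we must handle networks related by an unknown nonlinear map. \citet{jacot2023} introduced the two notions of rank that we compare in Theorem~\ref{thm:rank}.

Our proofs borrow several tools. Lemma~\ref{lem:indep} is a transcendence statement in the tradition of \citet{singer1985} and \citet{blazquez2021}. We prove it by the method of \citet{ax1971} and do not count it among our contributions. Proposition~\ref{prop:free} is modeled on the theory of matrix spaces spanned by rank-one matrices \citep{lovasz1989}. The dimension count in Theorem~\ref{thm:finite} follows \citet{sontag2002}.

\section{From implementable eigenfunctions to generators}\label{sec:main}

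Let $\ppos$ be the law of a positive pair $(x,x^+)$ in $\R^d$, and let $\pdata$ be the law of $x$. For $f:\R^d\to\R^k$ and $\lambda>0$ we use the loss of \citet{haochen2023}:
\begin{equation}
\cL_\lambda(f)=\cE(f)+\lambda\big\|\E[f(x)f(x)^\top]-I\big\|_F^2,
\qquad \cE(f)=\E\|f(x)-f(x^+)\|_2^2 .
\end{equation}
We call $f$ \emph{invariant} if $\cE(f)=0$. The invariant scalar functions are the eigenfunctions of the graph Laplacian with eigenvalue zero. Norms of functions and distances between them are taken in $L^2(\pdata)$.

\begin{assumption}[Smooth augmentation]\label{as:smooth}
We have $x=T(\bar x,\xi)$ and $x^+=T(\bar x,\xi^+)$, where $\bar x,\xi,\xi^+$ are independent, and $\xi,\xi^+$ have the same positive density on a connected open subset of a Euclidean space. The map $T$ is measurable, and real-analytic in $\xi$. The law $\pdata$ has a density and bounded support.
\end{assumption}

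Examples include rescaling coordinates, blurring with a random bandwidth, and resampling the style variables of an analytic generative model. Let $q$ be the largest rank that the Jacobian $\partial_\xi T$ takes with positive probability.

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. The GELU activation is $\sigma(t)=t\Phi(t)$ \citep{hendrycks2016}.

\begin{definition}[GELU networks]
A GELU network $f$ has a finite list of units $\sigma(z_1),\sigma(z_2),\dots$, where each $z_j$ is an affine combination of the inputs and earlier units. Its outputs belong to its \emph{hidden span}
\[
\Hid(f)=\spn\{1,x_1,\dots,x_d,\sigma(z_1),\sigma(z_2),\dots\}.
\]
Let $\cN_{-1}$ be the constants and $\cN_0$ the affine functions. For $\ell\ge1$ let $\cN_\ell=\cN_{\ell-1}+\spn\sigma(\cN_{\ell-1})$, and let $\cN=\bigcup_\ell\cN_\ell$. The depth of $g\in\cN$ is the least $\ell$ with $g\in\cN_\ell$.
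\end{definition}

Since $\sigma(t)-\sigma(-t)=t$, the space $\cN_\ell$ consists of the outputs of fully connected networks with $\ell$ hidden layers of arbitrary widths. It also contains residual and convolutional networks of that depth. The \emph{rank} of an analytic map is the largest rank of its Jacobian, which is attained almost everywhere.

Let $\cI=\{g\in\cN:\cE(g)=0\}$ and $\cI_\ell=\cI\cap\cN_\ell$. Our main theorem describes these spaces completely.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:smooth}, there are $r\le d-q$ generators $u_1,\dots,u_r\in\cI$, of depths $\ell_1\le\dots\le\ell_r$, with the following properties.
\begin{enumerate}
\item[(a)] The map $u=(u_1,\dots,u_r)$ has rank $r$.
\item[(b)] For every $\ell\ge0$,
\begin{equation}\label{eq:rec}
\cI_\ell=\cI_{\ell-1}+\spn\sigma(\cI_{\ell-1})+\spn\{u_i:\ell_i=\ell\}.
\end{equation}
In particular, $\cI=\{H\circ u: H\text{ is a scalar GELU network on }\R^r\}$.
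\item[(c)] Given any invariant GELU network $f$, the generators can be chosen so that $f$ is a GELU network applied to those generators that lie in $\Hid(f)$.
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:rec} says that a new layer yields the obvious new invariants, together with at most $d-q$ others in total over all layers. The same argument gives a statement that involves no data.

\begin{theorem}[Rank factorization]\label{thm:rank}
Every GELU network $f:\R^d\to\R^k$ of rank $\rho$ equals $H\circ u$ for GELU networks $u:\R^d\to\R^\rho$ and $H:\R^\rho\to\R^k$, where the coordinates of $u$ lie in $\Hid(f)$.
\end{theorem}

In the language of \citet{jacot2023}, the Jacobian rank equals the bottleneck rank. That paper shows that the two can differ for ReLU networks.

The idea of the proof is as follows. The Jacobian of a network depends on the slope $\sigma'(z_j)$ of a last-layer unit through a matrix of rank one. These slopes are algebraically independent of all other quantities in the Jacobian. We may therefore differentiate a linear relation among the gradients of the outputs with respect to a single slope. The result is that either the relation does not involve that unit, or $z_j$ is itself invariant. Thus a nonlinear dependence among invariants always comes from invariants of smaller depth.

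Suppose that $r\ge1$. We call $L=\ell_1$ the \emph{critical depth}, and we let $m$ be the number of generators of depth $L$. Every bounded function of $u$ is an eigenfunction, so the zero eigenspace of the graph has infinite dimension.

\begin{theorem}\label{thm:cl}
Suppose that Assumption~\ref{as:smooth} holds and $r\ge1$. Fix any $\lambda>0$.
\begin{enumerate}
\item[(a)] For $\ell<L$, the space $\cI_\ell$ contains only constants.
\item[(b)] The space $\cI_L$ has dimension $m+1\le d-q+1$. Let $k=m+1$, and let $\cF\subseteq\cN_L^k$ be any class that contains an orthonormal basis of $\cI_L$. For every minimizer $\hat f$ of $\cL_\lambda$ over $\cF$ and every task $y\in\cI_L$, some linear head $w$ satisfies $w^\top\hat f=y$ on all of $\R^d$.
\item[(c)] For $\ell>L$ and every $k$, some $f\in\cN_\ell^k$ has $\cL_\lambda(f)=0$ and $\|w^\top f-y\|\ge\|y\|$ for all $w$ and all $y\in\cI_L$.
\item[(d)] Every invariant GELU network $f$ of rank $r$, of any depth, satisfies $\cI_L\subseteq\Hid(f)$.
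\end{enumerate}
\end{theorem}

The rank condition in (d) holds whenever some $r$ outputs have a joint density. Parts (c) and (d) agree with the practice of discarding the projection head and probing an earlier layer \citep{chen2020,bordes2023}. The proofs for this section are in Appendix~\ref{app:main}.

\medskip
\noindent\textbf{Comparison with \citet{haochen2023}.}
They assume that some eigenfunctions are implementable, and that no others are (their Assumptions 4.2 and 4.3). Part (b) shows that, at the critical depth, both assumptions hold with zero error parameters for a basis of $\cI_L$. What remains to be assumed is that a nonconstant invariant is implementable at all. Our theorem does not contain their hypercube examples, whose invariant coordinates are discrete. If the $s$ invariant coordinates are given a density, they are the generators and $L=0$. Thus the behavior that they found for linear models occurs at every critical depth.

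\medskip
\noindent\textbf{The role of the hypotheses.}
Part (b) is false for ReLU. Take uniform data on $[0,1]^2\cup[2,3]^2$, and resample $x_1$ on the first square and $x_2$ on the second. No nonconstant affine function is invariant, but the linearly independent functions $\max(b-x_2,0)$, $0<b<1$, all are. Part (b) is also false for discrete augmentations. Under a random sign flip $x\mapsto\pm x$, no nonconstant affine function is invariant, but $\sigma(z(x))+\sigma(z(-x))$ is invariant for every affine $z$.

\section{A spectral gap for general architectures}\label{sec:gap}

We now enlarge the model class and consider approximate invariance.

\begin{definition}[Circuits]
A circuit is a finite list of functions on $\R^d$, called gates. Each gate is a coordinate, a constant, or the result of applying $+$, $\times$, $\div$, $\exp$, $\log$ or $\Phi$ to earlier gates. Denominators must vanish nowhere, and arguments of $\log$ must be positive. The depth of a gate is the largest number of $\Phi$-gates on a path ending at it. Let $\cC_\ell$ be the set of functions computed by gates of depth at most $\ell$, and let $\cC_{-1}$ be the constants. For $\ell\ge1$, let $\cH_\ell=\cC_{\ell-1}+\spn\sigma(\cC_{\ell-1})$.
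\end{definition}

Softmax attention, products, and layer normalization with a positive stabilizing constant add no depth. A transformer with $\ell-1$ GELU blocks, followed by a GELU projection head with one hidden layer, therefore has outputs in $\cH_\ell$.

A \emph{depth-$L$ architecture} $f_\theta:\R^d\to\R^k$ is a circuit in which some constants are replaced by parameters $\theta\in\R^P$, with every gate defined for all $(\theta,x)$. We require each output to have the form $g_0+\sum_i w_i\sigma(y_i)$, where $g_0$ and the $y_i$ are gates of depth at most $L-1$, and the $w_i$ are parameters.

\begin{assumption}[Content map]\label{as:content}
For some $L\ge1$ there is a map $c=\sum_{j=1}^n a_j\sigma(z_j)$, with $a_j\in\R^m$, such that:
\begin{enumerate}
\item[(i)] each $z_j$ lies in $\cC_{L-1}\setminus\cC_{L-2}$, and $z_i\ne\pm z_j$ for $i\ne j$;
\item[(ii)] $c$ has rank $m$, and $(c,z_j)$ has rank $m+1$ for every $j$;
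\item[(iii)] almost surely, $c(x)=c(x^+)$ and $\partial_\xi T$ has rank $d-m$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) say that the last layer of $c$ is needed. They hold for generic weights (Proposition~\ref{prop:generic}). Condition (iii) says that the augmentations move in every direction that preserves the content, by however little. We write $V=\spn\{1,c_1,\dots,c_m\}$.

\begin{theorem}\label{thm:gap}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:content} hold.
\begin{enumerate}
\item[(a)] The invariant functions in $\cH_L$ are exactly the elements of $V$.
\item[(b)] For every depth-$L$ architecture and every $B<\infty$, there is $\beta>0$ such that
\begin{equation}\label{eq:gap}
\cE(w^\top f_\theta)\ge\beta\cdot\dist(w^\top f_\theta,V)^2
\qquad\text{for all }\|\theta\|\le B\text{ and }w\in\R^k .
\end{equation}
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:gap} is the eigenfunction form of the expansion condition that \citet[Assumption 3.3]{haochen2023} postulate. It does not follow from (a) by compactness alone, because both sides tend to zero as $w^\top f_\theta$ approaches $V$. We have to classify the invariant directions of approach as well.

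The gap makes recovery stable, for every sufficiently large output dimension.

\begin{theorem}\label{thm:robust}
In the setting of Theorem~\ref{thm:gap}(b), let $k\ge m+1$. Suppose that $\cF=\{f_\theta:\|\theta\|\le B\}$ contains an orthonormal basis of $V$ padded with zeros. Replace $\ppos$ in the loss by $(1-\alpha)\ppos+\alpha p'$, where $p'$ is any law with both marginals $\pdata$, and let $0<\lambda\le(1-\alpha)\beta/2$. If $\hat f\in\cF$ minimizes this loss up to an error $\eta$, then for every $y\in V$ the head $w=\E[\hat f(x)y(x)]$ satisfies
\begin{equation}
\|w^\top\hat f-y\|^2\le\frac{4\alpha m+\eta}{\lambda}\,\|y\|^2 .
\end{equation}
\end{theorem}

For encoders that are too deep, we again turn to the hidden units.

\begin{theorem}\label{thm:hidden}
Under Assumptions~\ref{as:smooth} and~\ref{as:content}, let $f$ be an invariant map of rank $\rho\ge1$, computed by a circuit of any depth. Let $Z$ be the set of arguments of its $\Phi$-gates. There is an orthogonal projection $Q$ of $\R^m$, of rank at least $\rho$, such that the coordinates of $Qc$ lie in $\spn(Z\cup\sigma(Z))$. If every $m$ of the vectors $a_j$ are linearly independent, then this span contains all but at most $m-\rho$ of the $n$ units $\sigma(z_j)$.
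\end{theorem}

\subsection{An end-to-end guarantee}

The empirical loss replaces both expectations in $\cL_\lambda$ by averages over $N$ independent positive pairs.

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{as:smooth} and~\ref{as:content}, take a depth-$L$ architecture with $P$ parameters and $k=m+1$ outputs that can represent every element of $V^k$. Let $N\ge\max(P,m)+1$. With probability one, the coordinates of every minimizer of the empirical loss over $\theta\in\R^P$ form a basis of $V$. For any $y\in V$, least squares on $m+1$ independent noiselessly labeled samples then recovers $y$ on all of $\R^d$, with probability one.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:gap}.

\section{Instantiations on synthetic data distributions}\label{sec:examples}

\subsection{Deep content maps}

\begin{example}\label{ex:deep}
Let $h$ be a backbone of rank at least $m+1$ whose coordinates lie in $\cC_{L-1}$, but not all in $\cC_{L-2}$. Let $c=A\sigma(Wh+b)$ have $n\ge m+1$ units and $m$ outputs. Choose finitely many points at which $Dc$ has rank $m$. Near each, $c$ and some $d-m$ input coordinates form an analytic chart onto a small box. A natural datum consists of a box and a value of $c$ drawn from any density. Its augmentations draw the other $d-m$ coordinates uniformly.
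\end{example}

\begin{proposition}\label{prop:generic}
For almost all $(A,W,b)$, Example~\ref{ex:deep} satisfies Assumptions~\ref{as:smooth} and~\ref{as:content}. The condition on $h$ holds for almost all weights if $h$ is the last hidden layer of a fully connected GELU network with $L-1$ hidden layers, provided that $d$ and all widths are at least $m+1$.
\end{proposition}

The positive-pair graph in this example has a continuum of components, each of arbitrarily small diameter. Still, any wide enough fully connected encoder with $L$ hidden layers recovers such a content map up to an affine transformation. In particular, every critical depth occurs.

\subsection{A gap with dimension-free constants}

The constant $\beta$ in Theorem~\ref{thm:gap} is not explicit. By universal approximation, it must tend to zero as the width and the weights grow. The next example shows that a constant gap, up to a small additive error, can survive polynomial overparameterization. It lies outside Assumption~\ref{as:smooth}, and we analyze it directly.

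\begin{example}\label{ex:explicit}
Let $d\ge2$. The coordinates of $x$ are independent and symmetric, and $Y_j=\sigma(x_j)+\sigma(-x_j)$ is exponential with mean one. The content is $c=d^{-1/2}\sum_jY_j$, and $x,x^+$ are independent and identically distributed given $c$.
\end{example}

\begin{theorem}\label{thm:explicit}
In Example~\ref{ex:explicit}, let $g=v_0+\sum_iv_i\sigma(w_i^\top x+b_i)$ have any width, and let $B=\sum_i|v_i|\|w_i\|_2^4$. Then, for an absolute constant $C$,
\begin{equation}
\dist\big(g,\spn\{1,c\}\big)\le2\sqrt{\cE(g)}+CB/d .
\end{equation}
\end{theorem}

The content has variance one and $B=2\sqrt d$, while the bound is useful for all $B\ll d$. The proofs for this section are in Appendix~\ref{app:examples}.

\section{Conclusion}

We classified the invariant functions that deep GELU networks can implement. The classification proves, at the critical depth, the central assumption in the theory of inductive biases, and it identifies a mechanism by which an architecture makes features linear.

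Several limitations remain. We assume that an exact invariant is implementable, up to corrupted pairs, and this is an idealization for image data. We have no explicit bound on $\beta$ for deep networks. Our proofs use the exact GELU function in the last layer and do not cover SiLU or $\tanh$ there. Finally, we study minimizers of the loss and leave open whether gradient descent finds them.

\begin{thebibliography}{99}
\small
\bibitem[Ahuja et al.(2023)]{ahuja2023} K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio. Interventional causal representation learning. \emph{ICML}, 2023.
\bibitem[Ax(1971)]{ax1971} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics} 93, 1971.
\bibitem[Bl\'azquez-Sanz et al.(2021)]{blazquez2021} D. Bl\'azquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to Ax--Schanuel, I. arXiv:2102.03384, 2021.
\bibitem[Bordes et al.(2023)]{bordes2023} F. Bordes, R. Balestriero, Q. Garrido, A. Bardes, P. Vincent. Guillotine regularization. \emph{TMLR}, 2023.
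\bibitem[Cabannes et al.(2023)]{cabannes2023} V. Cabannes, B. Kiani, R. Balestriero, Y. LeCun, A. Bietti. The SSL interplay: augmentations, inductive bias, and generalization. \emph{ICML}, 2023.
\bibitem[Chen et al.(2020)]{chen2020} T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[Fefferman(1994)]{fefferman1994} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem[HaoChen and Ma(2023)]{haochen2023} J. Z. HaoChen, T. Ma. A theoretical study of inductive biases in contrastive learning. \emph{ICLR}, 2023. arXiv:2211.14699.
\bibitem[HaoChen et al.(2021)]{haochen2021} J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[Hendrycks and Gimpel(2016)]{hendrycks2016} D. Hendrycks, K. Gimpel. Gaussian error linear units. arXiv:1606.08415, 2016.
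\bibitem[Jacot(2023)]{jacot2023} A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.
\bibitem[Johnson(2020)]{johnson2020} O. Johnson. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem[Kohn et al.(2026)]{kohn2026} K. Kohn, G. L. Marchetti, A. Massarenti, M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.
\bibitem[{\L}ojasiewicz(1965)]{loj1965} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES, 1965.
\bibitem[Lov\'asz(1989)]{lovasz1989} L. Lov\'asz. Singular spaces of matrices and their application in combinatorics. \emph{Bol. Soc. Brasil. Mat.} 20, 1989.
\bibitem[Parulekar et al.(2023)]{parulekar2023} A. Parulekar, L. Collins, K. Shanmugam, A. Mokhtari, S. Shakkottai. InfoNCE loss provably learns cluster-preserving representations. \emph{COLT}, 2023.
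\bibitem[Rusak et al.(2025)]{rusak2025} E. Rusak, P. Reizinger, A. Juhos, O. Bringmann, R. S. Zimmermann, W. Brendel. InfoNCE: identifying the gap between theory and practice. \emph{AISTATS}, 2025.
\bibitem[Saunshi et al.(2022)]{saunshi2022} N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. \emph{ICML}, 2022.
\bibitem[Shahverdi et al.(2026)]{shahverdi2026} V. Shahverdi, G. L. Marchetti, G. B\"okman, K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.
\bibitem[Singer et al.(1985)]{singer1985} M. F. Singer, B. D. Saunders, B. F. Caviness. An extension of Liouville's theorem on integration in finite terms. \emph{SIAM J. Comput.} 14, 1985.
\bibitem[Sontag(2002)]{sontag2002} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.
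\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{vlacic2021} V. Vla\v{c}i\'c, H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Advances in Mathematics} 376, 2021.
\bibitem[von K\"ugelgen et al.(2021)]{kugelgen2021} J. von K\"ugelgen et al. Self-supervised learning with data augmentations provably isolates content from style. \emph{NeurIPS}, 2021.
\bibitem[Yamins and Nayebi(2026)]{yamins2026} D. Yamins, A. Nayebi. Contravariance theory: strong alignment for minimal solutions to hard tasks. arXiv:2607.08561, 2026.
\bibitem[Zaliaduonis et al.(2026)]{zaliaduonis2026} J. Zaliaduonis, P. Putzky, T. Richter, S. Gatidis. The loss is not enough: sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280, 2026.
\bibitem[Zimmermann et al.(2021)]{zimmermann2021} R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
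\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Let $\cM$ be the fraction field of the ring of real-analytic functions on $\R^d$. An element of $\cM$ with zero gradient is a real constant. The rank of an analytic map is the rank of its Jacobian over $\cM$. A nonzero analytic function is nonzero almost everywhere, and hence $\pdata$-almost surely.

\subsection{Independence of the slopes}

\begin{lemma}\label{lem:indep}
Let $z_1,\dots,z_n$ be nonconstant gates of a circuit, distinct up to sign. Suppose that no $\pm z_j$ is the argument of a $\Phi$-gate. Then there is a field $F\subseteq\cM$, closed under partial derivatives and containing $\R$, all gates and all $\varphi(z_j)$, over which the slopes
\[
t_j=\sigma'(z_j)=\Phi(z_j)+z_j\varphi(z_j)
\]
are algebraically independent.
\end{lemma}

\begin{proof}
Add to the circuit all coordinates, and gates computing $\varphi(y)$ whenever $y$ is some $z_j$ or the argument of a $\Phi$-gate. This adds no $\Phi$-gate. The field $F$ generated by $\R$ and the gates is now closed under partial derivatives. We show that the $\Phi(z_j)$ are algebraically independent over $F$. By appending these gates one at a time, it suffices to treat a single $z$. Suppose that $\Phi(z)$ is algebraic over $F$, and put $E=F(\Phi(z))$.

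\emph{Step 1: differential forms.}
Let $\Omega$ be the $E$-vector space of K\"ahler differentials of $E$ over $\R$, and let $\delta$ denote the exterior derivative. We use two standard facts \citep[see][]{ax1971}. First, elements of $E$ are algebraically independent over $\R$ if and only if their differentials are linearly independent over $E$. Second, each $\partial_i=\partial/\partial x_i$ induces an additive map $D_i$ on $\Omega$ with
\[
D_i(a\,\delta b)=(\partial_ia)\,\delta b+a\,\delta(\partial_ib).
\]
Let $\mathrm{ev}:\Omega\to E^d$ be the $E$-linear map with $\mathrm{ev}(\delta b)=\nabla b$.

For an analytic $b$ with $b,e^b\in E$, put $\omega(b)=\delta(e^b)/e^b-\delta b$. This form is additive in $b$. It vanishes only for constant $b$, since otherwise $b$ and $e^b$ are algebraically independent. Let $W$ be the real span of these forms. When $y$ is $z$ or a nonconstant argument of a $\Phi$-gate, put
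\[
\omega_y=\omega(-y^2/2)=\frac{\delta\varphi(y)}{\varphi(y)}+y\,\delta y,
\qquad
\psi_y=\delta\Phi(y)-\varphi(y)\,\delta y-\Phi(y)\,\omega_y .
\]
The maps $\mathrm{ev}$, $D_i$ and $\delta$ all vanish on $W$, and $\mathrm{ev}(\psi_y)=0$. Writing $y'=\partial_iy$ and omitting the argument $y$, we compute
\begin{align*}
D_i\psi_y&=\delta(\varphi y')+yy'\varphi\,\delta y-\varphi\,\delta y'-\varphi y'\omega_y=0,\\
\delta\psi_y&=-\delta\varphi\wedge\delta y-\delta\Phi\wedge\omega_y=\omega_y\wedge\psi_y .
\end{align*}
Also $\psi_{-y}=-\psi_y-\omega_y$.

\emph{Step 2: a relation with constant coefficients.}
By induction on the gates, the differential of each element of $F$ lies in the $E$-span of the $\delta x_i$, of $W$, and of the $\psi_y$ for arguments $y$ of $\Phi$-gates. Since $E$ is algebraic over $F$, these forms span $\Omega$. Express $\psi_z$ in terms of them. Applying $\mathrm{ev}$ shows that the $\delta x_i$ have coefficient zero. Thus there is a relation
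\begin{equation}\label{eq:relation}
\sum_{i=1}^\nu\gamma_i\psi_{y_i}=\omega,\qquad \gamma_1=1,\quad \omega\in\spn_EW,
\end{equation}
in which the $y_i$ are nonconstant and distinct up to sign. Choose one with $\nu$ minimal. Then every $\gamma_i$ is nonzero, and $\psi_{y_2},\dots,\psi_{y_\nu}$ are linearly independent modulo $\spn_EW$. Expand $\omega$ in an $E$-basis of $\spn_EW$ chosen from $W$, and apply the maps $D_l$ to \eqref{eq:relation}. By this independence, every coefficient has zero gradient. Hence $\gamma_i\in\R$ and $\omega\in W$.

\emph{Step 3: reduction to one variable.}
Apply $\delta$ to \eqref{eq:relation}, and subtract the wedge product of $\omega_{y_1}$ with \eqref{eq:relation}. This gives
\[
\sum_{i\ge2}\gamma_i(\omega_{y_i}-\omega_{y_1})\wedge\psi_{y_i}=-\omega_{y_1}\wedge\omega .
\]
By the same independence, $\omega_{y_i}=\omega_{y_1}$ for all $i$, and $\omega=\gamma_0\omega_{y_1}$ for some $\gamma_0\in E$. Applying the $D_l$ shows that $\gamma_0\in\R$.

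Put $s=y_1^2/2$. The equality $\omega_{y_i}=\omega_{y_1}$ gives $y_i^2/2=s+\kappa_i$ for constants $\kappa_i$. These are distinct, because the $y_i$ are distinct up to sign. Let $v=(\gamma_0+\sum_i\gamma_i\Phi(y_i))/\varphi(y_1)$. Dividing \eqref{eq:relation} by $\varphi(y_1)$ yields
\[
\delta v=\Big(v+\sum_i\frac{\gamma_ie^{-\kappa_i}}{y_i}\Big)\delta s .
\]
So $v$ is algebraic over $\R(s)$, and $dv/ds=v+\sum_i\gamma_ie^{-\kappa_i}/y_i$.

\emph{Step 4: this equation has no algebraic solution.}
Embed $\R(s,v,y_1,\dots,y_\nu)$ in a finite Galois extension of $\mathbb C(s)$. The Galois group commutes with $d/ds$ and acts on $y_i$ by a sign character $\chi_i$. These characters are distinct, since $(s+\kappa_i)/(s+\kappa_j)$ is not a square in $\mathbb C(s)$ for $i\ne j$. The $\chi_1$-component of $v$ is $Ry_1$ for some $R\in\mathbb C(s)$, and it satisfies $(Ry_1)'=Ry_1+1/y_1$. Equivalently,
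\[
2sR'+(1-2s)R=1 .
\]
A pole of $R$ away from $0$ would give the left side a pole of higher order. A pole of order $e$ at $0$ would survive, because $1-2e\ne0$. So $R$ is a nonzero polynomial, and the left side has degree $\deg R+1\ge1$. This is a contradiction.
\end{proof}

We mostly use the lemma as follows. Let $z_1,\dots,z_n\in\cN_\ell\setminus\cN_{\ell-1}$ be distinct up to sign. These functions, and any finitely many other elements of $\cN_\ell$, are computed by a circuit whose $\Phi$-arguments lie in $\cN_{\ell-1}$. So the lemma applies, with $F$ containing those other elements. Since $\sigma(z_j)=z_jt_j-z_j^2\varphi(z_j)$, it follows that
\begin{equation}\label{eq:lin}
\sigma(z_1),\dots,\sigma(z_n)\text{ are linearly independent modulo }\cN_\ell .
\end{equation}
The same statements hold with $\cC$ in place of $\cN$.

\subsection{Saturated spaces}

Call a subspace $\cJ\subseteq\cN$ \emph{saturated} if it contains every $z\in\cN$ whose gradient lies in the $\cM$-span of the gradients of elements of $\cJ$. Such a space contains the constants and is closed under $\sigma$. For $\ell\ge0$ put
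\[
\cJ_\ell=\cJ\cap\cN_\ell,\qquad \cB_\ell=\cJ_{\ell-1}+\spn\sigma(\cJ_{\ell-1})\subseteq\cJ_\ell,
\]
where $\cJ_{-1}=\R$.

\begin{proposition}\label{prop:free}
Let $\cJ$ be saturated. For each $\ell\ge0$, let $U_\ell\subseteq\cJ_\ell$ be linearly independent modulo $\cB_\ell$. Then the gradients of the elements of $\bigcup_\ell U_\ell$ are linearly independent over $\cM$.
\end{proposition}

\begin{proof}
We prove this for $U_0\cup\dots\cup U_\ell$ by induction on $\ell$. For $\ell=0$, the gradients are linearly independent constant vectors.

Let $\ell\ge1$, and take finitely many distinct elements $u_i$ of the union. Using $\sigma(-z)=\sigma(z)-z$, write
\[
u_i=v_i+\sum_{j=1}^na_{ij}\sigma(z_j),
\]
where $v_i\in\cN_{\ell-1}$, the $z_j\in\cN_{\ell-1}\setminus\cN_{\ell-2}$ are distinct up to sign, and the real numbers $a_{ij}$ vanish unless $u_i\in U_\ell$. Take $F$ from Lemma~\ref{lem:indep}, containing the $v_i$. Then
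\[
\nabla u_i=\nabla v_i+\sum_ja_{ij}t_j\nabla z_j,\qquad \nabla v_i,\nabla z_j\in F^d .
\]
These vectors have entries in $F(t)=F(t_1,\dots,t_n)$, so it suffices to prove independence over that field. Suppose that $\sum_i\mu_i\nabla u_i=0$ with $\mu_i\in F(t)$. The $t_j$ are indeterminates over $F$, so we may apply the formal derivative $\partial/\partial t_j$:
\begin{equation}\label{eq:key}
\sum_i\frac{\partial\mu_i}{\partial t_j}\nabla u_i+\Big(\sum_i\mu_ia_{ij}\Big)\nabla z_j=0 .
\end{equation}
Let $S=\{j:z_j\notin\cJ\}$. By saturation, \eqref{eq:key} forces $\sum_i\mu_ia_{ij}=0$ for every $j\in S$.

We claim that the real vectors $(a_{ij})_{j\in S}$, for $u_i\in U_\ell$, are linearly independent. A real relation among them with coefficients $\gamma_i$ gives
\[
\sum_i\gamma_iu_i=v+\sum_{j\notin S}b_j\sigma(z_j),\qquad v\in\cN_{\ell-1}.
\]
The left side and the last sum lie in $\cJ$, so $v\in\cJ_{\ell-1}$. Hence $\sum_i\gamma_iu_i\in\cB_\ell$, and all $\gamma_i$ vanish.

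These vectors remain independent over $F(t)$. So $\mu_i=0$ whenever $u_i\in U_\ell$. The other $\mu_i$ vanish by induction.
\end{proof}

\begin{proposition}\label{prop:gen}
Let $\cJ$ be saturated, and let $f$ be a GELU network with outputs in $\cJ$. There are $u_1,\dots,u_r\in\cJ$ that satisfy (a) and (b) of Theorem~\ref{thm:main} with $\cJ$ in place of $\cI$, such that $f$ is a GELU network applied to those $u_i$ that lie in $\Hid(f)$.
\end{proposition}

\begin{proof}
Write $X=\Hid(f)$. Let $U'_\ell$ be a basis of a complement of $X\cap\cB_\ell$ in $X\cap\cJ_\ell$. It is independent modulo $\cB_\ell$, so it extends to a basis $U_\ell$ of a complement of $\cB_\ell$ in $\cJ_\ell$. By Proposition~\ref{prop:free}, the set $\bigcup_\ell U_\ell$ is finite and satisfies (a). Equation~\eqref{eq:rec} holds by construction, and the rest of (b) follows by induction on $\ell$.

For the last claim it suffices, again by induction, to show for $\ell\ge1$ that
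\begin{equation}\label{eq:inside}
X\cap\cB_\ell\subseteq(X\cap\cJ_{\ell-1})+\spn\sigma(X\cap\cJ_{\ell-1}).
\end{equation}
A unit whose argument is constant, or equal up to sign to an earlier argument, is an affine combination of the inputs and earlier units. So $X$ is spanned by the affine functions and $\sigma(Z)$, for a set $Z\subseteq X$ of nonconstant functions that are distinct up to sign.

Let $g\in X\cap\cB_\ell$, and expand $g$ in this spanning set. By \eqref{eq:lin} applied to the deepest arguments that occur, only arguments in $\cN_{\ell-1}$ have nonzero coefficients. Since $g\in\cB_\ell$, we can also write $g=v+\sum_jb_j\sigma(y_j)$, where $v\in\cJ_{\ell-1}$, all $b_j\ne0$, and the $y_j\in\cJ_{\ell-1}\setminus\cN_{\ell-2}$ are distinct up to sign. Compare the two expansions modulo $\cN_{\ell-1}$. By \eqref{eq:lin}, each $y_j$ lies in $\pm Z$. Thus $y_j$, $\sigma(y_j)$ and $v$ all lie in $X$, which proves \eqref{eq:inside}.
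\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An analytic $g$ is invariant if and only if $g(T(\bar x,\cdot))$ is constant for almost every $\bar x$. Since $\xi$ has a positive density on a connected open set, this is equivalent to
\begin{equation}\label{eq:tangent}
\nabla g(x)^\top\partial_\xi T(\bar x,\xi)=0\quad\text{almost surely}.
\end{equation}
Suppose that $\nabla z$ is an $\cM$-linear combination of gradients of invariants. The denominators of the coefficients are almost surely nonzero at $x$, so $z$ satisfies \eqref{eq:tangent}. Thus $\cI$ is saturated, and Proposition~\ref{prop:gen} gives (a), (b) and (c). Almost surely, $Du(x)$ has rank $r$ and annihilates $\partial_\xi T$. Hence $r+q\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The functions in $\cN$ whose gradients lie in the row space of $Df$ over $\cM$ form a saturated space. By Proposition~\ref{prop:gen}, $f$ is a network applied to elements of $\Hid(f)$ whose gradients are independent and lie in that row space. There are at most $\rho$ of them, and at least $\rho$ by the chain rule.
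\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
Equation~\eqref{eq:rec} gives (a), and also $\cI_L=\spn\{1,u_1,\dots,u_m\}$. In (b) the minimum of the loss is zero. So the coordinates of $\hat f$ are $m+1$ orthonormal elements of $\cI_L$, and they form a basis.

For (c), the functions $\sigma(u_1+b)$, $b\in\R$, lie in $\cI_{L+1}$ and are linearly independent by \eqref{eq:lin}. The $L^2(\pdata)$ inner product is positive definite on analytic functions. So $\cI_{L+1}$ contains $k$ orthonormal functions orthogonal to $\cI_L$.

For (d), choose the generators as in Theorem~\ref{thm:main}(c). Since $f$ has rank $r$, all $r$ of them lie in $\Hid(f)$.
\end{proof}

\section{Proofs for Section~\ref{sec:gap}}\label{app:gap}

We work with the larger space
\[
\cG_L=\Big\{g_0+\sum_ig_i\,\Phi(y_i):\ g_i,y_i\in\cC_{L-1}\Big\}\supseteq\cH_L ,
\]
where the sums are finite.

\begin{lemma}\label{lem:affine}
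Under Assumptions~\ref{as:smooth} and~\ref{as:content}, if $g\in\cG_L$ satisfies $g(x)=g(x^+)$ with positive probability, then $g\in V$.
\end{lemma}

\begin{proof}
For a set of $\bar x$ of positive probability, the analytic function $g(T(\bar x,\xi))-g(T(\bar x,\xi^+))$ of $(\xi,\xi^+)$ vanishes on a set of positive measure, and hence identically. By (iii), the range of $\partial_\xi T$ is almost surely the kernel of $Dc(x)$. So the $(m+1)$-minors of $D(c,g)$ vanish on a set of positive measure, and hence identically. Thus $\nabla g^\top$ lies in the row space of $Dc$ over $\cM$.

Absorb the terms of $g$ with $y_i\in\cC_{L-2}$ into $g_0$. Using $\Phi(-y)=1-\Phi(y)$, arrange that the remaining arguments belong to a list $z_1,\dots,z_n,z_{n+1},\dots$ that is distinct up to sign. Apply Lemma~\ref{lem:indep} to this list, and then adjoin the slopes $t_j$ with $j>n$ to $F$. The enlarged field $F$ is still closed under partial derivatives, because $\sigma''(z)=(2-z^2)\varphi(z)$. The slopes $t=(t_1,\dots,t_n)$ are indeterminates over it. The entries of $\nabla g$ are polynomials in $t$ of degree at most one, and
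\[
Dc=M(t)=\sum_{j=1}^nt_j\,a_j\nabla z_j^\top .
\]

\emph{Claim: if a row vector $v\in F[t]^d$ of degree at most one lies in the row space of $M(t)$, then $v=h^\top M(t)$ with $h\in F^m$.}

By (ii), there is a unique such $h$ in $F(t)^m$. Differentiating twice with respect to $t_j$ gives
\[
\Big(\frac{\partial^2h}{\partial t_j^2}\Big)^{\!\top}M(t)+2\Big(a_j^\top\frac{\partial h}{\partial t_j}\Big)\nabla z_j^\top=0 .
\]
By (ii), the rows of $M(t)$ and $\nabla z_j^\top$ are linearly independent. So $\partial^2h/\partial t_j^2=0$ for every $j$, and $h$ is a polynomial in $t$. Suppose that it has degree $e\ge1$, with top homogeneous part $h_e$. The terms of degree $e+1$ in $v=h^\top M(t)$ give $h_e^\top M(t)=0$, which contradicts (ii). This proves the claim.

Thus $\nabla g^\top=h^\top Dc$ with $h\in F^m$. On a small open set where $Dc$ has rank $m$ and $h$ is analytic, we have $g=H\circ c$ for a smooth $H$, and so $h=(\nabla H)\circ c$. It follows that each $\nabla h_i^\top$ also lies in the row space of $Dc$. By the claim, $\nabla h_i^\top=\mu^\top M(t)$ for some $\mu\in F^m$. The left side lies in $F^d$, and the right side has no constant term in $t$. Hence $\nabla h_i=0$. So $h\in\R^m$, and $g-h^\top c$ is constant.
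\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Part (a) follows from Lemma~\ref{lem:affine}.

For (b), by homogeneity it suffices to consider $\vartheta=(\theta,w)$ in the compact set $\Theta=\{\|\theta\|\le B,\ \|w\|\le1\}$. Put $g_\vartheta=w^\top f_\theta$, and let $\Pi$ be the orthogonal projection onto $V$. The function $g_\vartheta(x)$ is jointly analytic, and the support of $\pdata$ is compact. So $\vartheta\mapsto g_\vartheta$ is an analytic map into $L^2(\pdata)$, and the set
\[
\Sigma=\big\{(\vartheta,s)\in\Theta\times(0,1]:\ \cE(g_\vartheta)<s\,\|(1-\Pi)g_\vartheta\|^2\big\}
\]
is semianalytic. If no $\beta$ exists, the closure of $\Sigma$ contains a point $(\vartheta_0,0)$.

The curve selection lemma \citep{loj1965} states that every point in the closure of a semianalytic set is the value at $0$ of an analytic curve that lies in the set for small positive times. Let $(\vartheta(\tau),s(\tau))$ be such a curve, and expand $g_{\vartheta(\tau)}=\sum_{e\ge0}\tau^eg^{[e]}$. We have $(1-\Pi)g_{\vartheta(\tau)}\ne0$ for small $\tau>0$, so there is a least $e$ with $g^{[e]}\notin V$. Adding an element of $V$ to a function does not change $\cE$. Divide the inequality defining $\Sigma$ by $\tau^{2e}$ and let $\tau\to0$. This gives $\cE(g^{[e]})=0$.

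We now show that $g^{[e]}\in\cG_L$. By the chain rule and induction on the gates, every $\tau$-derivative at $0$ of a gate of depth at most $L-1$ lies in $\cC_{L-1}$. Every derivative of $\sigma$ is a combination of $\Phi$ and $\varphi$ with polynomial coefficients, and $\varphi$ adds no depth. So $g^{[e]}\in\cG_L$. Lemma~\ref{lem:affine} gives $g^{[e]}\in V$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For $f\in\cF$, let $K_f=\sum_if_i\otimes f_i$, an operator on $L^2(\pdata)$, and let $\Delta_f=\sum_i\dist(f_i,V)^2$. The nonzero eigenvalues of $K_f$ are those of $\E[ff^\top]$, and $\Tr K_f=\Tr(K_f\Pi)+\Delta_f$. Hence
\[
\|\E[ff^\top]-I\|_F^2=\|K_f-\Pi\|_{\mathrm{HS}}^2-2\Delta_f+k-m-1 .
\]
By \eqref{eq:gap}, the positive-pair term of the corrupted loss is at least $(1-\alpha)\beta\Delta_f\ge2\lambda\Delta_f$. So the loss of $f$ is at least $\lambda\|K_f-\Pi\|_{\mathrm{HS}}^2+\lambda(k-m-1)$.

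The padded basis has loss at most $4\alpha m+\lambda(k-m-1)$, since its coordinates have total variance $m$. Therefore $\|K_{\hat f}-\Pi\|_{\mathrm{HS}}^2\le(4\alpha m+\eta)/\lambda$. Finally, $w^\top\hat f-y=(K_{\hat f}-\Pi)y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $S=\{j:z_j\notin\pm Z\}$. Join the circuit of $f$, circuits of depth at most $L-1$ for all the $z_j$, and the gates $\Phi(z_j)$ for $j\notin S$. By (i), Lemma~\ref{lem:indep} applies to $(z_j)_{j\in S}$. So $Df$ has entries in $F$, and $Dc=M_0+\sum_{j\in S}t_ja_j\nabla z_j^\top$ with $M_0$ over $F$.

As in the first paragraph of the proof of Lemma~\ref{lem:affine}, we have $Df=\Lambda\,Dc$ for a matrix $\Lambda$ over $F(t)$, of rank at least $\rho$. Differentiating with respect to $t_j$ gives
\[
0=\frac{\partial\Lambda}{\partial t_j}Dc+(\Lambda a_j)\nabla z_j^\top .
\]
By (ii), $\Lambda a_j=0$ for $j\in S$. So these $a_j$ span a space of dimension at most $m-\rho$. Let $Q$ project onto its orthogonal complement. Then $Qc=\sum_{j\notin S}Qa_j\,\sigma(z_j)$, and $\sigma(z_j)\in\spn(Z\cup\sigma(Z))$ for $j\notin S$. If every $m$ of the $a_j$ are independent, the dimension bound gives $|S|\le m-\rho$.
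\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $O\subseteq\R^P$ be the open set of $\theta$ with $f_\theta\notin V^k$. Let $\Delta_i(\theta)=\|f_\theta(x_i)-f_\theta(x_i^+)\|^2$ for the $i$-th pair. By Lemma~\ref{lem:affine}, for each fixed $\theta\in O$ we have $\Delta_i(\theta)\ne0$ almost surely.

We show by induction that, almost surely, the set $\{\theta\in O:\Delta_1(\theta)=\dots=\Delta_i(\theta)=0\}$ is covered by countably many connected analytic submanifolds of $O$ of dimension $P-i$. For $i=0$, take the components of $O$. Given the first $i$ pairs and such a cover, choose a point on each manifold. Almost surely $\Delta_{i+1}$ is nonzero at all these points, so it restricts to a nonzero analytic function on each manifold. In a chart, at each zero of such a function, some partial derivative (possibly of order zero) vanishes and has nonzero gradient. The zero set is therefore covered by countably many connected analytic hypersurfaces, and it is empty if the manifold is a point.

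After $P+1$ pairs the set is empty. The event that it is nonempty is a projection of a $\sigma$-compact set, so it is measurable, and it has probability zero by Fubini's theorem.

Evaluation at $m+1$ independent samples is almost surely injective on $V$, because the corresponding determinant is a nonzero analytic function. So some basis of $V$ is empirically orthonormal, and the minimum of the empirical loss is zero. Every minimizer then lies in $V^k$ and has linearly independent coordinates. The same injectivity gives the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The set $\{w:w^\top h\in\cC_{L-2}\}$ is a proper subspace. For almost every $W$, it contains no row of $W$ and no sum or difference of two distinct rows. This gives (i).

For (ii), fix $x_0$ at which $Dh$ has rank at least $m+1$. The sum of the squared $(m+1)$-minors of $D(c,z_j)(x_0)$ is analytic in $(A,W,b)$. When $b=-Wh(x_0)$, this Jacobian is
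\[
\begin{pmatrix}A/2\\ e_j^\top\end{pmatrix}W\,Dh(x_0),
\]
which has rank $m+1$ for suitable $A$ and $W$. So the sum is nonzero almost everywhere. Condition (iii) and Assumption~\ref{as:smooth} hold by construction.

For a fully connected backbone, the same argument at $x_0=0$ with zero biases gives the rank. For the depth, argue by induction, starting from the input. If layer $\ell-1$ has a coordinate outside $\cC_{\ell-2}$, then for almost all weights the arguments of layer $\ell$ lie in $\cC_{\ell-1}\setminus\cC_{\ell-2}$. By \eqref{eq:lin} for $\cC$, its units lie outside $\cC_{\ell-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $\eta=\|g-\E[g\mid c]\|$, so that $\cE(g)=2\eta^2$. Let $\bar g$ be the average of $g$ over all signed permutations of the coordinates. This is a conditional expectation with respect to a $\sigma$-field for which $c$ is measurable. Hence $\|g-\bar g\|\le\eta$ and $\|\bar g-\E[\bar g\mid c]\|\le\eta$.

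\emph{The function $\bar g$ is nearly additive.}
Let $A$ be the orthogonal projection of $\bar g$ onto sums of functions of one coordinate, and let $\E_i$ integrate out $x_i$. The Hoeffding decomposition gives
\[
\|\bar g-A\|^2\le\sum_{i<j}\|(1-\E_i)(1-\E_j)\bar g\|^2\le\sum_{i<j}\|R_iR_j\bar g\|^2,
\]
where $R_if=f-f|_{x_i=0}$. Since $\bar g$ is even in each coordinate, Taylor's formula gives
\[
|R_iR_j\bar g|\le\frac{x_i^2x_j^2}{4}\sup|\partial_i^2\partial_j^2\bar g|
\le\frac{x_i^2x_j^2}{4}\cdot\frac{\|\sigma''''\|_\infty B}{d(d-1)} .
\]
The last step averages products of two squared weights over permutations. The coordinates have finite fourth moments, so $\varepsilon:=\|\bar g-A\|\le C'B/d$ for an absolute constant $C'$.

\emph{An additive function that is nearly invariant is nearly affine in $c$.}
By symmetry, $A=\sum_ja(Y_j)$ for one function $a$. Expand $a=\sum_na_nL_n$ in the orthonormal Laguerre polynomials. The terms with $n\le1$ contribute an element of $\spn\{1,c\}$. Let $G$ be the rest of $A$, so that $\|G\|^2=d\sum_{n\ge2}a_n^2$.

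The next computation is classical \citep[see][]{johnson2020}. Let $S=\sum_jY_j$ and $(d)_n=d(d+1)\cdots(d+n-1)$. The ratio $Y_1/S$ is independent of $S$ and has $n$-th moment $n!/(d)_n$. So $\E[L_n(Y_1)\mid S]$ is a polynomial in $S$ of degree $n$ with leading coefficient $(-1)^n/(d)_n$. It is orthogonal to all polynomials in $S$ of lower degree, because their conditional expectations given $Y_1$ have degree less than $n$. The monic orthogonal polynomial of degree $n$ for $S$ has squared norm $n!\,(d)_n$. Therefore
\[
\|\E[G\mid c]\|^2=d^2\sum_{n\ge2}a_n^2\frac{n!}{(d)_n}\le\frac{2}{d+1}\|G\|^2\le\frac23\|G\|^2 .
\]
It follows that
\[
\|G\|\le\sqrt3\,\|G-\E[G\mid c]\|=\sqrt3\,\|A-\E[A\mid c]\|\le\sqrt3\,(\eta+\varepsilon).
\]
Thus $\dist(g,\spn\{1,c\})\le(1+\sqrt3)(\eta+\varepsilon)$. Since $(1+\sqrt3)\eta\le2\sqrt{\cE(g)}$, the theorem follows.
\end{proof}

\end{document}
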